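# When Does a New Task Help an Old One? Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Yang, Fan and Zhang (2022) support their continual learning method CUBER with two theorems, each in two parts, on gradient descent for a new task that is positively correlated with an old one. We give short proofs of the three inequalities in these theorems, each in a stronger form. The stationarity bound follows from one textbook inequality at the initial model. The comparison of the plain and projected updates follows from completing a square, and needs no sufficient projection condition at any training step. The backward transfer guarantee follows from the triangle inequality, with a sharp step size of order $1/k$ in place of $1/k^{3/2}$. The remaining assertion, convergence to the joint minimizer for convex losses, is false. We give a counterexample, and we prove and strengthen the descent inequality from which that assertion was inferred.

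## 1 Introduction

In continual learning (CL), a model is trained on tasks one after another, often with no access to earlier data. A common safeguard against forgetting is to forbid updates in directions that matter to old tasks. This also blocks backward knowledge transfer, in which training on a new task improves an old one. Lin et al. [1] proposed to lift the restriction when the task gradients are aligned, and justified the proposal by their Theorems 1 and 2.

Their proofs split the inner product of the two gradients into several terms and track the resulting errors along the trajectory. We ask: *how much of this analysis do the guarantees need?*

Our contributions are 1) short, self-contained proofs of Theorems 1(2), 2(1) and 2(2) of [1], and 2) a correction of Theorem 1(1). Both rest on the fact that the prescribed step size keeps the whole run close to its starting point. This makes the inequalities easy to prove, but it also keeps the run away from every stationary point of the joint loss. Theorem 1 of [1] therefore cannot be proved in its entirety. We prove its second part at full strength and disprove its first.

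## 2 Related work

**Continual learning.** Orthogonal-projection methods [2, 3, 4] remove from the new gradient its component in a subspace associated with old tasks. The setting, definitions and target statements below come from [1], which is the closest earlier work and contains the only proofs of these statements known to us. Tiwari and Ji [5] use related projection and alignment criteria for prompt tuning. Xu and Li [6] give a stochastic federated analogue of Theorem 2(2) of [1], again with a step size of order $t^{-3/2}$ for $t$ rounds.

**Gradient alignment.** Du et al. [7] use gradient cosine similarity to decide when to follow an auxiliary loss. Yu et al. [8] analyze gradient surgery through a two-task convergence statement and a one-step comparison, the same two kinds of result considered here. Our smoothness inequalities are standard [9, 10]. From [1] we keep the idea of comparing gradients with their initial values and, in one boundary case, the use of upper and lower quadratic bounds. No result of [1] is used in our proofs.

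## 3 What does positive correlation guarantee?

Let $\mathcal L_1,\mathcal L_2:\mathbb R^d\to\mathbb R$ be the losses of the old and new tasks. Write $g_i=\nabla\mathcal L_i$ and $\mathcal F=\mathcal L_1+\mathcal L_2$. Let $w_0$ be the model obtained from task 1, and set

$$u=g_1(w_0),\qquad a=\|u\|.$$

Let $P$ be the orthogonal projection associated with the input subspace of task 1. In the setting of [1], the gradients of task 1 lie in this subspace (see Section 3 and Appendix B there). We use this only in Theorem 2(1), and only in the form $Pu=u$.

**Definition 1 (Sufficient Projection).** For $\epsilon_1\in(0,1)$, sufficient projection holds at $w$ if $\|Pg_2(w)\|\ge\epsilon_1\|g_2(w)\|$.

**Definition 2 (Positive Correlation).** For $\epsilon_2\in(0,1)$, positive correlation holds at $w$ if $\langle u,g_2(w)\rangle\ge\epsilon_2\,a\,\|g_2(w)\|$.

Task 2 is trained for $K\ge1$ steps with step size $\alpha>0$, using one of two rules for $k=0,\dots,K-1$:

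- (Rule #1): $w_{k+1}=w_k-\alpha(I-P)g_2(w_k)$;
- (Rule #2): $w_{k+1}=w_k-\alpha g_2(w_k)$.

The hypotheses of [1] are the following.

**(A1)** Each loss is $B$-Lipschitz and $\frac H2$-smooth. That is, $\|g_i\|\le B$ and $g_i$ is $\frac H2$-Lipschitz.

**(A2)** Positive correlation holds at $w_0$, and for some $\gamma\in(0,1)$,

$$\alpha<\min\Big\{\frac1H,\frac{\gamma a}{HBK}\Big\},\qquad \epsilon_2\ge\frac{(2+\gamma^2)a}{4\|g_2(w_0)\|}.$$

In particular, (A2) forces $a>0$. Our theorems and their parts are numbered to match [1].

**Theorem 1.** *Assume (A1) and (A2). Let $w_k$ follow Rule #2, and let $w^*$ be a global minimizer of $\mathcal F$. The following hold with or without convexity.*

*(1) The joint loss decreases but stays away from its minimum. For $0\le k<K$,*

$$\mathcal F(w_{k+1})\le\mathcal F(w_k)-\alpha\Big(\frac34-\frac{\alpha H}2\Big)\|g_2(w_k)\|^2<\mathcal F(w_k),\tag{1}$$

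*whereas for $0\le k\le K$,*

$$\|\nabla\mathcal F(w_k)\|>\frac{3a}4,\qquad \mathcal F(w_k)-\mathcal F(w^*)>\frac{9a^2}{32H}.\tag{2}$$

*(2) We have*

$$\min_{0\le k<K}\|\nabla\mathcal F(w_k)\|^2<\frac2{\alpha K}\big[\mathcal F(w_0)-\mathcal F(w^*)\big]+\frac{4+\gamma^2}2a^2.\tag{3}$$

*In fact, $\|\nabla\mathcal F(w_k)\|^2\le\frac2{\alpha K}[\mathcal F(w_0)-\mathcal F(w^*)]$ for every $0\le k\le K$.*

Inequality (3) is the bound in Theorem 1(2) of [1]. It holds at every iterate and without its last term. It does not express convergence to a stationary point, since $\alpha K<1/H$ however large $K$ is.

Theorem 1(1) of [1] asserts that Rule #2 converges to $w^*$ for convex losses. The argument there establishes (1) with $\frac12$ in place of $\frac34$, and then infers optimality. However, the decrease is measured by $g_2$ rather than $\nabla\mathcal F$, and is established only over a finite horizon. The lower bounds in (2) do not depend on $\alpha$ or $K$. Hence the assertion fails in *every* instance satisfying the hypotheses, both for fixed $K$ and as $K\to\infty$ with admissible step sizes. Section 5 shows that it is also false if one fixes $\alpha$ and iterates forever. Appendix A proves Theorem 1.

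**Theorem 2.** *Assume (A1).*

*(1) Assume (A2), and let $w=w_n$, $0\le n\le K$, be an iterate of either rule. Let $w^c$ and $w^r$ result from one step of Rule #1 and Rule #2 at $w$, respectively. In the single case $n=K=1$, assume also sufficient projection at $w$ with $\epsilon_1^2\ge\frac{1+2\alpha H}{2+\alpha H}$. Then $\mathcal F(w^r)<\mathcal F(w^c)$.*

*(2) Let $w_0,\dots,w_k$ follow Rule #2, where $k\ge1$, with positive correlation at $w_0,\dots,w_{k-1}$. If $\alpha\le\frac{4\epsilon_2a}{HBk}$, then $\mathcal L_1(w_k)\le\mathcal L_1(w_0)$.*

The statement of Theorem 2(1) in [1] leaves $w$ unspecified. Its proof takes $w=w_n$ with $n\le K$ and uses sufficient projection at $w$ in all cases. We cover the same range, and need that condition at none of the training steps $n=0,\dots,K-1$. Some restriction on $w$ is necessary (Section 5).

Part (2) contains Theorem 2(2) of [1], which requires $\alpha\le 4\epsilon_2a/(HBk^{3/2})$. Appendix B proves Theorem 2.

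## 4 One inequality for both update rules

We first record two standard facts. If $\nabla f$ is $M$-Lipschitz, integration along a segment gives

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac M2\|y-x\|^2.\tag{4}$$

Take $f=\mathcal F$, $M=H$ and $y=x-\nabla\mathcal F(x)/H$. Since $\mathcal F(y)\ge\mathcal F(w^*)$, we get

$$\|\nabla\mathcal F(x)\|^2\le2H\big[\mathcal F(x)-\mathcal F(w^*)\big].\tag{5}$$

Each step of either rule has length at most $\alpha B$. Under (A2), for $n\le K$ and $i=1,2$, it follows that

$$\|w_n-w_0\|\le n\alpha B<\frac{\gamma a}H,\qquad \|g_i(w_n)-g_i(w_0)\|<\frac{\gamma a}2.\tag{6}$$

The idea of the next lemma is to approximate $\nabla\mathcal F$ by $g_1(w_0)+g_2(w)$. The old gradient is taken where correlation is assumed, and the new gradient where the step is made.

**Lemma 1.** *Assume (A1) and (A2), and let $w=w_n$, $n\le K$, be an iterate of either rule. Let $Q$ be an orthogonal projection with $Qu=u$, and put $p=Qg_2(w)$. Then $p\ne0$, and for every $z$,*

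$$\langle\nabla\mathcal F(z),p\rangle>(1-\rho^2)\|p\|^2,\qquad\text{where }\ \rho=\frac H{2a}\big(\|z-w_0\|+\|z-w\|\big).$$

*In particular, $\langle\nabla\mathcal F(w),p\rangle>\frac34\|p\|^2$.*

*Proof.* By (A2) and (6),

$$\langle u,p\rangle=\langle u,g_2(w)\rangle\ge\frac{2+\gamma^2}4a^2-\frac\gamma2a^2=\frac{1+(1-\gamma)^2}{4}a^2>\frac{a^2}4,\tag{7}$$

so $p\neq0$. Also $\langle g_2(w),p\rangle=\|p\|^2$, and smoothness gives $\|\nabla\mathcal F(z)-u-g_2(w)\|\le\rho a$. Therefore

$$\langle\nabla\mathcal F(z),p\rangle>\frac{a^2}4+\|p\|^2-\rho a\|p\|=\Big(\frac a2-\rho\|p\|\Big)^2+(1-\rho^2)\|p\|^2.$$

For $z=w$, (6) gives $\rho<\frac12$. ∎

This is the only lemma we need. The table shows what the new arguments replace.

| Result | Argument in [1] | Argument here |
|---|---|---|
| Descent of $\mathcal F$ | Three-term split, two Young inequalities, accumulated gradients | Lemma 1 and (4) |
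| Bound (3) | Polarization, gradient drift estimates, telescoping over $K$ steps | (5) at $w_0$ |
| Comparison of the rules | The same split, upper and lower quadratic bounds, threshold on $\epsilon_1$ | Lemma 1 and the mean value theorem, with (4) if $n=K=1$ |
| Backward transfer | (4), Cauchy–Schwarz for sums, comparison of $\ell_2$ and $\ell_1$ norms | (4) and the triangle inequality |

## 5 Examples

All three examples use the convex Huber function, with $\phi(t)=t^2/2$ for $|t|\le3$ and $\phi(t)=3|t|-9/2$ otherwise.

**Failure of convergence for convex losses.** Fix $a\in(0,1]$. On $\mathbb R$, take

$$\mathcal L_1(w)=\phi(w-a),\qquad \mathcal L_2(w)=\phi(w-3),\qquad w_0=0.$$

Then (A1) holds with $B=3$ and $H=2$, and $g_1(0)=-a$, $g_2(0)=-3$. For any $K$, (A2) holds with $\gamma=\epsilon_2=\frac12$ and any $0<\alpha<a/(12K)$, since the threshold for $\epsilon_2$ is $3a/16$.

Continued indefinitely, Rule #2 gives $w_k=3-3(1-\alpha)^k\to3$. On $[0,3]$, however,

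$$\mathcal F(w)=\Big(w-\frac{3+a}2\Big)^2+\frac{(3-a)^2}4.$$

By convexity, $w^*=(3+a)/2$ is the unique global minimizer, and

$$\mathcal F(w_k)-\mathcal F(w^*)\to\frac{(3-a)^2}4\ge1.$$

Thus Theorem 1(1) of [1] fails even when $w_0$ is arbitrarily close to the minimizer of task 1.

In general, if Rule #2 with fixed $\alpha$ converges to $\bar w$, then $g_2(\bar w)=0$ and $\nabla\mathcal F(\bar w)=g_1(\bar w)$. For convex losses, the limit therefore minimizes $\mathcal F$ exactly when it minimizes both losses.

**The base point in Theorem 2(1).** In the same example take $P=I$, so that sufficient projection holds everywhere. At $w=w^*$ we have $w^c=w^*\ne w^r$, and hence $\mathcal F(w^r)>\mathcal F(w^c)$. The comparison cannot extend to arbitrary $w$.

**Sharpness of Theorem 2(2).** On $\mathbb R^2$, take $\mathcal L_1(w)=\phi(\|w\|)$ and $\mathcal L_2(w)=\langle v,w\rangle$, with $\|w_0\|=1$, $\|v\|=3$ and $\langle w_0,v\rangle=3\epsilon_2$. The gradient $g_1$ is the projection onto the ball of radius 3. So (A1) holds with $B=3$ and $H=2$, we have $a=1$, and positive correlation holds everywhere.

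With $s=3\alpha k$, we get $\|w_k\|^2=1+s(s-2\epsilon_2)$. Hence $\mathcal L_1(w_k)>\mathcal L_1(w_0)$ whenever $\alpha>\frac{2\epsilon_2}{3k}=\frac{4\epsilon_2a}{HBk}$.

## 6 Conclusion

The three inequalities behind CUBER follow from standard smoothness estimates and one completed square. Within the prescribed step budget, the assumed positive correlation at the initial model makes every plain gradient step lower the joint loss and outperform the projected step. If the correlation persists, the old loss stays at or below its initial value under a sharp step-size condition.

**Impact and limitations.** These guarantees are local, and they do not imply convergence to a joint optimum or a stationary point. Like the original theorems, they concern two tasks, exact gradients and training losses. The comparison of the rules requires the protected subspace to contain the old gradient, which a truncated basis may achieve only approximately. Our correction concerns the theory in [1] and does not affect its experimental results.

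# Appendix

## A Proof of Theorem 1

(1) Lemma 1 with $Q=I$ gives $g_2(w_k)\ne0$ and $\langle\nabla\mathcal F(w_k),g_2(w_k)\rangle>\frac34\|g_2(w_k)\|^2$. Substituting this into (4), with $x=w_k$ and $y=w_{k+1}$, gives the descent inequality (1). The decrease is strict because $\alpha H<1$.

By (6), $\langle u,g_1(w_k)\rangle>a^2/2$. Adding (7) gives $\langle u,\nabla\mathcal F(w_k)\rangle>3a^2/4$. Cauchy–Schwarz and (5) now give the two lower bounds in (2).

(2) Since $a\le B$, the step-size condition gives $H<1/(\alpha K)$. By (5),

$$\|\nabla\mathcal F(w_0)\|^2\le2H\big[\mathcal F(w_0)-\mathcal F(w^*)\big]\le\frac2{\alpha K}\big[\mathcal F(w_0)-\mathcal F(w^*)\big].$$

As $a>0$, this already proves (3), without Lemma 1 or positive correlation. For the bound at every iterate, apply (5) at $w_k$ and use $\mathcal F(w_k)\le\mathcal F(w_0)$ from part (1). ∎

## B Proof of Theorem 2

(1) Put $p=Pg_2(w)$, so that $w^r=w^c-\alpha p$. By the mean value theorem,

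$$\mathcal F(w^c)-\mathcal F(w^r)=\alpha\langle\nabla\mathcal F(z),p\rangle$$

for some $z$ on the segment from $w^r$ to $w^c$. Both endpoints lie within $\alpha B$ of $w$, so $z$ does too. In Lemma 1 with $Q=P$, we therefore have

$$\rho\le\frac{H(n+2)\alpha B}{2a}<\frac{n+2}{2K}.$$

The last expression is at most 1 unless $n=K=1$. Outside that case, the lemma gives $\mathcal F(w^c)>\mathcal F(w^r)$.

If $n=K=1$, write $h=\alpha H$ and $g=g_2(w)$. Apply (4) from $w$ to each of $w^c$ and $w^r$. Using $\|g-p\|^2=\|g\|^2-\|p\|^2$, Lemma 1 and sufficient projection, we obtain

$$
\begin{aligned}
\frac{\mathcal F(w^c)-\mathcal F(w^r)}\alpha
&\ge\langle\nabla\mathcal F(w),p\rangle-\frac h2\big(2\|g\|^2-\|p\|^2\big)\\
&>\Big(\frac{3+2h}4\cdot\frac{1+2h}{2+h}-h\Big)\|g\|^2=\frac{3\|g\|^2}{4(2+h)}\ge0.
\end{aligned}
$$

(2) Put $\delta=w_0-w_k=\alpha\sum_{i<k}g_2(w_i)$. Positive correlation and the triangle inequality give

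$$\langle u,\delta\rangle\ge\epsilon_2a\,\alpha\sum_{i<k}\|g_2(w_i)\|\ge\epsilon_2a\|\delta\|.$$

Also $\|\delta\|\le\alpha kB\le4\epsilon_2a/H$. By (4) with $M=H/2$,

$$\mathcal L_1(w_k)-\mathcal L_1(w_0)\le-\langle u,\delta\rangle+\frac H4\|\delta\|^2\le\|\delta\|\Big(\frac H4\|\delta\|-\epsilon_2a\Big)\le0.\qquad∎$$
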